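# Limits of pointwise quantum speedups for stochastic convex optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a convex function on $\mathbb R^d$ to accuracy $\epsilon$, given an $L$-bounded quantum stochastic gradient oracle and a minimizer of norm at most $R$. Let $K=LR/\epsilon$. The best known upper bound is $\widetilde O(\min\{dK,K^2\})$ queries, and the best known lower bound is $\Omega(\min\{\sqrt d\,K,K^2\})$. We prove that the upper bound is optimal, up to logarithmic factors, among *pointwise* algorithms. Such an algorithm may run any quantum computation at each query point, but keeps only classical information between points. We prove the same lower bound for algorithms that apply quantum variance reduction as a black box to locally smoothed gradients. Finally, we show that superposition over query points solves our hard instances for pointwise algorithms with $\widetilde O(\sqrt d\,K)$ queries. Coherence across query points is therefore necessary for any polynomial improvement of the known rates, and on these instances it is sufficient.

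## 1 Introduction

Stochastic gradient descent (SGD) minimizes a Lipschitz convex function with $O(K^2)$ stochastic gradients, which is optimal classically [NY83]. Sidford and Zhang [SZ23] showed that quantum access to the gradients helps in low dimension. Starting from the mean estimator of [CHJ22], they built a subroutine for *quantum variance reduction* and placed it inside two classical methods. An accelerated method (Q-AC-SA) gives $\widetilde O(d^{5/8}K^{3/2})$ queries, and a cutting plane method (Q-SCP) gives $\widetilde O(d^{3/2}K)$. Marsden, O'Carroll, Sidford and Zhang [MOSZ25] improved the subroutine and reached $\widetilde O(dK)$.

The known lower bound is $\Omega(\min\{\sqrt d\,K,K^2\})$, and [SZ23] ask whether the dependence on $d$ can be improved on either side. That bound comes from a single mean estimation problem. It leaves open whether a still better gradient estimator, or a better classical method around it, could save another factor of $\sqrt d$.

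We show that neither can. No classical method, combined with any quantum subroutine that examines the stochastic gradient at one point, improves on $\min\{dK,K^2\}$ by more than logarithmic factors. This does not follow from a mean estimation bound, because a linear objective can be handled at one point with $\widetilde O(\sqrt d\,K)$ queries. We instead convert the algorithm into a classical protocol among nearly $d$ parties and show that the protocol must reveal nearly $d^2$ bits.

**General notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $(t)_+=\max\{t,0\}$, and $\mathrm{TV}$ for total variation distance. Entropy $H$ and mutual information $I$ are in nats. Throughout, $K=LR/\epsilon$ and $\ell=\ln K$. The letters $c,C$ denote positive absolute constants that may change between lines, and $d_0$ is a sufficiently large absolute integer. The notations $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log(dK)$. A point $x$ is $\epsilon$-optimal if $f(x)\le f^*+\epsilon$, where $f^*=\min f$.

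### 1.1 Oracles and algorithm classes

An *$L$-bounded stochastic gradient* of a convex function $f$ is a random vector $g(x)$ with $\mathbb E g(x)\in\partial f(x)$ and $\mathbb E\|g(x)\|^2\le L^2$. A *quantum stochastic gradient oracle* (QSGO) [SZ23] is a unitary that, controlled on $|x\rangle$, applies a unitary $O_x$ with
$$O_x|0\rangle=\sum_g\sqrt{\Pr[g(x)=g]}\;|g\rangle|\mathrm{garbage}(g)\rangle .$$
Inverse and controlled queries are allowed.

**Problem 1 (Quantum stochastic convex optimization).** Given an $L$-bounded QSGO for a convex $f:\mathbb R^d\to\mathbb R$ that has a minimizer of norm at most $R$, output an $\epsilon$-optimal point with probability at least $2/3$.

By Markov's inequality, our lower bounds also apply when the goal is expected error $\epsilon$, as in [SZ23].

**Definition 1 (Pointwise algorithm).** A pointwise algorithm is a sequence of *visits*. In each visit it chooses a point $x$ from its classical memory and runs an arbitrary quantum computation with queries to $O_x$. Intermediate measurements, each with finitely many outcomes, may decide when the visit ends. The algorithm then records a classical outcome and discards its quantum state.

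There is no limit on the qubits or the coherent depth of a visit, on classical memory, or on returns to earlier points. SGD, Q-SCP and the algorithm of [MOSZ25] are pointwise. Q-AC-SA is not, since it queries a narrow Gaussian superposition around each iterate. The next class contains it.

**Definition 2 ($k$-center black-box algorithm).** Such an algorithm is classical and accesses $f$ through calls to a subroutine. A call specifies $\hat\sigma>0$ and the law of a triple $(z,y,\xi)\in\mathbb R^d\times\mathbb R^d\times\{\pm1\}$. The *center* $z$ takes at most $k$ values, and
$$\mathbb E\exp\big(L^2\|y-z\|^2/\epsilon^2\big)\le2 .$$
The subroutine returns an unbiased estimate of $\mathbb E[\xi g(y)]$ with mean squared error at most $\hat\sigma^2$. The *price* of the call is
$$\max\big\{1,\ \min\{L^2/\hat\sigma^2,\ L\sqrt d/\hat\sigma\}\big\}.$$
The algorithm must succeed with every subroutine that meets this specification.

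The price is the cost of classical averaging or of quantum variance reduction [SZ23, Theorem 4], whichever is cheaper, without logarithms. Q-AC-SA is a $1$-center black-box algorithm. It takes $y-z$ Gaussian with coordinate deviation $\epsilon/(4\sqrt dL)$, and its analysis uses only unbiasedness and variance.

### 1.2 Results

| Class of algorithms | Upper bound | Lower bound |
|---|---|---|
| Classical | $K^2$ | $K^2$ [NY83] |
| Pointwise | $\min\{dK,K^2\}$ [MOSZ25], SGD | $\min\{dK,K^2\}$ **(this paper)** |
| $1$-center black-box | $\min\{d^{5/8}K^{3/2},K^2\}$ [SZ23], SGD | $\min\{dK,K^2\}$ **(this paper)** |
| Unrestricted quantum | $\min\{dK,K^2\}$ | $\min\{\sqrt d\,K,K^2\}$ [SZ23] |

*Table 1: Bounds for Problem 1, omitting logarithmic factors.*

**Pointwise algorithms.** Our main result determines the complexity of the first class.

**Theorem 1 (Informal version of Theorem 4).** *Every pointwise algorithm for Problem 1 makes $\widetilde\Omega(\min\{dK,K^2\})$ queries.*

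For differentiable $f$, [MOSZ25, Theorem 7] solves Problem 1 with $\widetilde O(dK)$ queries by a pointwise algorithm. Our bound also holds for differentiable $f$ (Remark 1). Together with SGD, this shows that the pointwise complexity is $\widetilde\Theta(\min\{dK,K^2\})$. In particular, pointwise algorithms lose their polynomial advantage over SGD once $d\ge K$. The earlier lower bound established this only for $d\ge K^2$.

**Black-box variance reduction.** Local smoothing does not avoid the bound when variance reduction is used as a black box. Neither does combining gradients from a few distant points.

**Theorem 2 (Informal version of Theorem 5).** *Every $k$-center black-box algorithm for Problem 1 pays total price $\widetilde\Omega(\min\{dK,K^2\}/\sqrt k)$.*

**A separation.** Our instances show that the restriction in Theorem 1 has a polynomial cost.

**Theorem 3 (Informal version of Theorems 4 and 6).** *For $d_0\le d\le K$, there is a family of instances that requires $\widetilde\Omega(dK)$ queries from pointwise algorithms and is solved with $\widetilde O(\sqrt d\,K)$ queries using superposition over at most $d$ points.*

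**Techniques.** Ignore logarithms and suppose $d\le K$. The hard function is the maximum of $m\approx d$ random linear functions, and minimizing it requires approximating the sum of their slopes. We think of each slope as the input of a separate party. At every point, the oracle is within $\delta\approx d/K$ of a known unitary, so a query should reveal about $\delta$ bits. A visit sees only one slope. If the slopes remain independent given what the algorithm has seen, then approximating their sum requires $\Omega(md)$ bits. This gives $md/\delta\approx dK$ queries.

The difficulty is that the identity of the active slope depends on all the slopes, which destroys independence. We cannot afford to announce it at every visit, since there may be far more than $md$ visits. Our protocol first proposes an outcome that is independent of the instance. A logarithmic number of parties, who might hold the active slope, privately test the proposal. The active party is identified only if one of them objects. The expected information cost of a visit is then proportional to its number of queries, even for very short visits.

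**Scope.** We do not improve the lower bound for unrestricted quantum algorithms. Theorem 1 does not cover superpositions over points, however narrow. Theorem 2 covers narrow superpositions only through the interface of Definition 2. The algorithm in Theorem 3 is for our family, not for all convex functions.

### 1.3 Additional related work

**Quantum lower bounds.** Garg et al. [GKNS20] rule out a quantum speedup over gradient descent in high dimension. Recent work proves nearly linear lower bounds in the dimension for convex optimization with exact oracles [ACF+26, Chi26]. Luo et al. [LLA+26] study quantum mean estimation and optimization under heavy-tailed noise. Hybrid algorithms with a bounded number of queries between measurements are studied in [AGK26]. Our restriction is different: a visit may be arbitrarily long, but it stays at one point.

**Ideas used in the proofs.** Maxima of linear functions are standard hard instances [NY83], including for batches of queries [BJL+19]. Lemma 2 uses the hybrid argument [BBBV97], the polynomial method [BBC+01], and the truncation of products of weak queries [CGM+09]. The product structure of transcripts is a basic tool of information complexity [BJKS04]. Lemma 3 is an elementary relative of lower bounds for distributed mean estimation [ZDJW13, GMN14] and the coin problem [BGW20]. Simulation by rejection sampling comes from protocol compression [BBCR10], and quantile thresholds are used to find a maximum in [QB04]. Section 4 hides gradients by random erasure, as in [ACD+23].

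### 1.4 Paper organization

Section 2 constructs the hard instances. Sections 3 and 4 prove the two lower bounds, Section 5 proves the separation, and Section 6 concludes.

## 2 The hard instances

Assume $d,K\ge d_0$. If $d>K$, we use functions of the first $\lfloor K\rfloor$ coordinates. Projection onto these coordinates preserves both algorithm classes and does not increase prices. We therefore assume $d_0\le d\le K$ in all proofs.

Let $m=2^r$ be the largest power of two that is at most $d/(10^6\ln d)$. Set
$$n=d-r,\qquad a=\frac{2\epsilon}{R}\sqrt{\frac mn},\qquad \delta=\frac{2ad}{L}=\frac{4d}{K}\sqrt{\frac mn}. \tag{1}$$
Then $n\ge d/2$ and $1/K\le\delta\le1/100$.

Let $h_1,\dots,h_m$ enumerate $\{\pm1\}^r$, and let $w_1,\dots,w_m$ be independent and uniform in $\{\pm1\}^n$. Put
$$v_j=(h_j,w_j),\qquad V=(v_1,\dots,v_m),\qquad s=\sum_jv_j=\Big(0,\sum_jw_j\Big).$$
The labels $h_j$ are needed only in Section 5. For offsets $b\in[0,R]^m$, define
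$$f(x)=a\Big(\max_j\big(\langle v_j,x\rangle+b_j\big)+p(x)\Big),\qquad p(x)=\sqrt d\,(\|x\|-R)_+ . \tag{2}$$
Let $j(x)$ be the smallest index attaining the maximum. We use the subgradient $\nabla p(x)=\sqrt d\,x/\|x\|$ for $\|x\|\ge R$, and $\nabla p(x)=0$ otherwise.

**The oracle.** At $x$, let $v=v_{j(x)}$. Draw $(i,\beta)\in\{1,\dots,d\}\times\{\pm1\}$ with probability $(1+\delta\beta v_i)/(2d)$, and return
$$g(x)=\tfrac L2\,\beta e_i+a\nabla p(x).$$
Its mean is $av+a\nabla p(x)\in\partial f(x)$, and its norm is at most $L$.

To implement it, let $\varphi=\frac12\arcsin\delta$ and $J=|{+1}\rangle\langle{-1}|-|{-1}\rangle\langle{+1}|$, and define
$$U_v=\sum_i|i\rangle\langle i|\otimes e^{\varphi v_iJ}=\cos\varphi\cdot \mathrm{Id}+\sin\varphi\sum_iv_i|i\rangle\langle i|\otimes J . \tag{3}$$
The oracle $O_x$ prepares the uniform superposition over $(i,\beta)$, applies $U_{v_{j(x)}}$, and relabels $(i,\beta)$ as $g(x)$. It produces no garbage, and only its middle step depends on the instance. The entries of $U_v$ are affine in $v\in\{\pm1\}^d$, and $\|U_v-\mathrm{Id}\|\le\varphi\le\delta$.

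Call $V$ *typical* if $|\langle v_j,s\rangle-n|\le n/100$ for every $j$. Let $\mathcal F$ be the family of instances with typical $V$ and $b=0$.

**Lemma 1.** *The following hold.*

1. *Projection onto the ball of radius $R$ does not increase $f$. In particular, $f$ has a minimizer in that ball.*
2. *$V$ is typical with probability at least $1-1/d$.*
3. *If $V$ is typical, then $\|s\|^2\le1.01\,mn$ and $-2.01\epsilon\le f^*\le-1.97\epsilon+a\max_jb_j$.*

*Proof.* The first claim holds because the maximum in (2) is $\sqrt d$-Lipschitz.

Given $w_j$, the quantity $\langle v_j,s\rangle-n$ is a sum of $n(m-1)$ independent signs. By Hoeffding's inequality, its absolute value exceeds $n/100$ with probability at most $2\exp(-n/(2\cdot10^4m))\le2d^{-25}$. A union bound gives the second claim.

For typical $V$, we have $\|s\|^2=\sum_j\langle v_j,s\rangle\le1.01\,mn$. If $\|x\|\le R$, then
$$f(x)\ge a\langle s,x\rangle/m\ge-2\epsilon\sqrt{1.01}\ge-2.01\epsilon .$$
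At $x=-Rs/\|s\|$, every $j$ satisfies $a\langle v_j,x\rangle\le-2\epsilon\cdot0.99/\sqrt{1.01}\le-1.97\epsilon$. ∎

## 3 Lower bound for pointwise algorithms

**Theorem 4 (Formal version of Theorem 1).** *Let $d,K\ge d_0$. Any pointwise algorithm that solves Problem 1 on every instance in $\mathcal F$ makes, on some instance in $\mathcal F$, an expected number of queries at least*
$$c\,\frac{\min\{dK,K^2\}}{\ln^3K}.$$

In this section $b=0$, and we give the algorithm direct access to $U_{v_{j(x)}}$. Until the final proof, we fix an algorithm whose only randomness comes from measurements and that makes at most $T\le K^2$ queries on every sequence of outcomes.

We may assume that every visit makes at least one query. Indeed, measurements before a visit's first query are independent of the instance and can be treated as classical randomness.

### 3.1 Properties of a single visit

Fix a visit. Let $P_v$ be the law of its outcome when queries are answered by $U_v$. Let $P_0$ be the law when they are answered by $U_0:=\mathrm{Id}$. We include in the outcome $y$ the number $N(y)\in\{1,\dots,T\}$ of queries made during the visit. Define
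$$\tau=\delta\min_{v\in\{\pm1\}^d}\mathbb E_{y\sim P_v}N(y).$$
Note that $\tau\ge\delta$.

**Lemma 2.** *There is a probability distribution $Q$ on outcomes such that the following hold for every $v\in\{\pm1\}^d$.*

1. *$D_v:=\mathrm{TV}(P_v,P_0)\le3\tau$.*
2. *Call $y$ exceptional for $v$ if $P_v(y)>\exp\big(C\ell(\delta N(y)+\ell)\big)\,Q(y)$. The exceptional outcomes have $P_v$-probability at most $K^{-4}$.*

*Proof.* For the first claim, consider the hybrid that answers the first $t$ queries by $U_v$ and the rest by $U_u$. Hybrids $t-1$ and $t$ differ only when query $t$ is made, which has probability $P_v(N\ge t)$. Conditioned on this event, their states after that query are within trace distance $\|U_u-U_v\|$. Summing over $t$ gives
$$\mathrm{TV}(P_u,P_v)\le\|U_u-U_v\|\;\mathbb E_{P_v}N .$$
If $v^*$ attains the minimum defining $\tau$, then $\mathrm{TV}(P_v,P_{v^*})\le2\tau$ and $\mathrm{TV}(P_0,P_{v^*})\le\tau$. The claim follows.

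For the second claim, fix $t$ and defer all measurements. For outcomes with $N(y)=t$, we can write $P_v(y)=\|E_y\Psi_v\|^2$. Here the $E_y$ are mutually orthogonal projectors, and $\Psi_v$ is a unit vector prepared with $t$ queries.

Write each query as the identity plus a perturbation of norm at most $\delta$, and expand the product. Let $\Phi_v$ be the sum of the terms with at most $q=\lceil6\delta t+10\ell\rceil$ perturbations. Then
$$\|\Psi_v-\Phi_v\|\le\sum_{i>q}\frac{(\delta t)^i}{i!}\le\sum_{i>q}2^{-i}\le K^{-6}.$$
By (3), $\Phi_v$ is a vector-valued polynomial of degree at most $q$ on the cube. It has at most $(d+1)^q$ Fourier coefficients, so Cauchy–Schwarz and Parseval give
$$\|E_y\Phi_v\|^2\le(d+1)^q\,\widetilde Q(y),\qquad\widetilde Q(y):=\mathbb E_{u\in\{\pm1\}^d}\|E_y\Phi_u\|^2 .$$
Since $\|\Phi_u\|\le2$, the total mass of $\widetilde Q$ over all $t$ is at most $4T$. Choose a probability distribution $Q\ge\widetilde Q/(4T)$.

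Suppose $P_v(y)>16T(d+1)^qQ(y)$. Then $\|E_y\Phi_v\|<\frac12\|E_y\Psi_v\|$, and hence $P_v(y)\le4\|E_y(\Psi_v-\Phi_v)\|^2$. Summing over $y$ and $t$, such outcomes have probability at most $4TK^{-12}\le K^{-4}$. Finally, $\ln(16T(d+1)^q)\le C\ell(\delta t+\ell)$, because $d\le K$ and $T\le K^2$. ∎

### 3.2 Simulation by a classical protocol

**Proposition 1.** *There are a random transcript $\Pi$, jointly distributed with $V$, and a point $\hat x$ determined by $\Pi$, with the following properties.*

1. *The vectors $v_1,\dots,v_m$ are conditionally independent given $\Pi$.*
2. *The law of $(V,\hat x)$ is within total variation distance $3K^{-2}$ of the joint law of $V$ and the algorithm's output.*
3. *$I(V;\Pi)\le C\ell^2\delta T$.*

*Proof.* Party $j$ holds $v_j$ and private coins. The parties simulate the visits in order, and $\Pi$ consists of everything they publish. The point $\hat x$ is the algorithm's output on the simulated outcomes.

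Suppose inductively that, given the transcript so far, $V$ has a product law $\pi_1\otimes\dots\otimes\pi_m$. The transcript determines this law, the next point $x$, and the laws $P_v$ of the next visit. We condition on it when analyzing that visit.

**Private ranks.** List the pairs $(j,v)$ with $\pi_j(v)>0$ in decreasing order of $\langle v,x\rangle$. Break ties first by increasing $j$ and then arbitrarily. Assign to these pairs consecutive subintervals of $[0,m)$ of lengths $\pi_j(v)$. Party $j$ privately draws a *rank* $\rho_j$ uniformly from the interval of $(j,v_j)$.

The ranks are independent, and the smallest belongs to party $j(x)$. For every interval $S\subseteq[0,m)$,
$$\sum_j\Pr[\rho_j\in S]=|S|. \tag{4}$$
Let $\Lambda=\lceil4\ell\rceil$, and call party $j$ a *candidate* if $\rho_j<\Lambda$. Divide $[0,\Lambda)$ into *slots* of length $\eta=1/\lceil K^5\rceil$.

**The protocol for one visit.**

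1. Publish a sample $y_0\sim P_0$.
2. Each party $j$ privately *rejects* with probability $\big(1-P_{v_j}(y_0)/P_0(y_0)\big)_+$. If it rejects, it privately draws $y_j$ from the distribution $(P_{v_j}-P_0)_+/D_{v_j}$. Otherwise it sets $y_j=y_0$.
3. If no candidate rejects, publish $A=\mathrm{none}$. Otherwise publish a message $A$ containing:
   - the smallest index of a rejecting candidate;
   - the first slot that contains a rank;
   - the smallest index $j'$ whose rank lies in that slot;
   - whether $j'$ rejects.
4. If $j'$ was named and rejects, it publishes $Z=y_{j'}$, unless this outcome is exceptional for $v_{j'}$. In that case it publishes $Z=\bot$.
5. The simulated outcome $y$ is $Z$ if $Z$ was published and is not $\bot$. Otherwise $y=y_0$.

**Independence.** Fix $y_0$. Each value of $A$ corresponds to an intersection of events that each concern one party. For example, naming a slot and $j'$ says that $\rho_{j'}$ lies in the slot, that smaller indices have ranks to its right, and that larger indices do not have ranks to its left. The message $Z$ depends only on party $j'$. The likelihood of the published messages is therefore a product of functions of the individual $v_j$. This preserves the product law and proves the first property.

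**Correctness.** Let $y^*=y_{j(x)}$. Given $V$, with $v=v_{j(x)}$, its law is
$$\min\{P_0,P_v\}+(P_v-P_0)_+=P_v .$$
So $y^*$ has the law of the true outcome. We have $y=y^*$ unless one of three events occurs.

- There is no candidate. This is impossible if $\Lambda\ge m$. Otherwise, by independence and (4), it has probability at most $e^{-\Lambda}\le K^{-4}$.
- Two ranks share a slot. By independence and (4), this has probability at most $(\Lambda/\eta)\eta^2\le K^{-4}$.
- The outcome $y^*$ is exceptional for $v_{j(x)}$. By Lemma 2, this has probability at most $K^{-4}$.

Indeed, outside these events $j(x)$ is a candidate, so a rejection by $j(x)$ triggers the announcement in step 3. Moreover, $j'=j(x)$ whenever $j'$ is named.

There are at most $K^2$ visits, so the expected number with $y\ne y^*$ is at most $3K^{-2}$. Couple the true run with the simulation by giving it the outcomes $y^*$ until the first disagreement. This proves the second property.

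**Information.** We will use
$$t\ln(1/t)\le t\ln(1/\delta)+\delta\le t\ell+\tau\qquad(0\le t\le1). \tag{5}$$

The sample $y_0$ is independent of $V$. Given $V$ and all ranks, party $j$ rejects with probability $D_{v_j}\le3\tau$, where we average over $y_0$. By (4), the expected number of candidates is at most $\Lambda$. Hence $\alpha:=\Pr[A\ne\mathrm{none}]\le3\Lambda\tau$. The message $A$ has at most $1+2m^2\Lambda/\eta\le K^C$ values. By (5),
$$I(V;A\mid y_0)\le H(A)\le\alpha\ln(e/\alpha)+C\alpha\ell\le C\ell^2\tau . \tag{6}$$

Let $\mathcal S$ be the event that $Z$ is published. It is determined by $A$. The ranks determine which party would be named $j'$, so
$$\Pr[\mathcal S]\le3\tau,\qquad \mathbb E\big[\mathbf 1_{\mathcal S}\ln(1/D_{v_{j'}})\big]\le\max_vD_v\ln(1/D_v)\le C\ell\tau .$$

Mutual information is at most the expected relative entropy to any reference law. For $Z$, take the reference law with mass $1/2$ at $\bot$ and mass $Q(y)/2$ at each outcome $y$. Given $V,y_0,A$ and $\mathcal S$, an outcome $y$ is published only if it is not exceptional, and then with probability at most $P_{v_{j'}}(y)/D_{v_{j'}}$. Therefore
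$$
\begin{aligned}
I(V;Z\mid y_0,A)&\le\mathbb E\Big[\mathbf 1_{\mathcal S}\Big(\ln2+C\ell\big(\delta N(y)+\ell\big)+\ln\frac1{D_{v_{j'}}}\Big)\Big]\\
&\le C\ell^2\tau+C\ell\delta\,\mathbb EN(y).
\end{aligned}\tag{7}
$$

Now sum (6) and (7) over visits by the chain rule. The simulated outcomes satisfy $\sum N(y)\le T$. In each visit $\tau\le\delta\,\mathbb EN(y^*)$, and $N(y^*)\le N(y)+T\,\mathbf 1[y\ne y^*]$. Thus
$$\mathbb E\sum\tau\le\delta\,(T+3K^{-2}T)\le2\delta T .$$
This proves the third property. ∎

### 3.3 Query complexity of pointwise algorithms

Under conditional independence, correlating with $s$ requires information about the individual slopes.

**Lemma 3.** *Suppose the $v_j$ are conditionally independent given $\Pi$. If $u$ is a function of $\Pi$ with $\|u\|\le1$, then*
$$\mathbb E\langle s,u\rangle^2\le2I(V;\Pi)+n\sqrt{2m}.$$

*Proof.* The first $r$ coordinates of $s$ vanish, so we may regard $u$ as a vector in $\mathbb R^n$. Let $\mu_j=\mathbb E[w_j\mid\Pi]$. Conditional independence gives
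$$\mathbb E\langle s,u\rangle^2\le\mathbb E\Big\|\sum_j\mu_j\Big\|^2+\mathbb E\sum_j\langle w_j,u\rangle^2 .$$

It also gives $\mathbb E\langle\mu_j,\mu_{j'}\rangle=\mathbb E\langle w_j,w_{j'}\rangle=0$ for $j\ne j'$. The first term therefore equals $\sum_{j,i}\mathbb E\mu_{ji}^2$. By Pinsker's inequality, this is at most $2\sum_{j,i}I(w_{ji};\Pi)$. Since the bits $w_{ji}$ are independent, that sum is at most $2I(V;\Pi)$.

For the second term, let $\Gamma$ be the Gram matrix of the $w_j$. Then $\sum_j\langle w_j,u\rangle^2\le\|\Gamma\|\le\|\Gamma\|_F$, and
$$\mathbb E\|\Gamma\|_F^2=mn^2+m(m-1)n\le2mn^2 .\qquad∎$$

*Proof of Theorem 4.* Let $T$ be $20$ times the largest expected query count on $\mathcal F$, rounded up. We may assume $T\le K^2$, since otherwise the theorem holds. Stop the algorithm before it exceeds $T$ queries. By Markov's inequality, it still succeeds with probability at least $0.6$ on each instance in $\mathcal F$.

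Draw $V$ at random, and fix the classical randomness by averaging. Apply Proposition 1. By Lemma 1, with probability at least $1/2$, the vector $V$ is typical and
$$f(\hat x)\le-0.96\epsilon. \tag{8}$$

Let $Ru$ be the projection of $\hat x$ onto the ball of radius $R$. When (8) holds,
$$\frac{aR}{m}\langle s,u\rangle\le f(Ru)\le-0.96\epsilon .$$
By (1), this implies $\langle s,u\rangle^2\ge mn/5$. Lemma 3 now gives
$$mn/10\le2I(V;\Pi)+n\sqrt{2m}.$$
For large $d_0$ we have $m\ge800$, so $I(V;\Pi)\ge mn/40$. Combining this with Proposition 1 and (1),
$$T\ge\frac{c\,mn}{\ell^2\delta}\ge\frac{c\,K\sqrt{md}}{\ell^2}\ge\frac{c\,dK}{\ell^2\sqrt{\ln d}}\ge\frac{c\,dK}{\ell^3}.\qquad∎$$

**Remark 1 (Differentiable objectives).** The same bound holds for algorithms that are only required to work on differentiable functions. For small $\zeta>0$, replace the maximum in (2) by
$$\zeta^2\ln\sum_j\exp\big((\langle v_j,x\rangle-j\zeta)/\zeta^2\big).$$
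Its gradient $\bar v(x)$ lies in $[-1,1]^d$, and we use the rotation angles $\frac12\arcsin(\delta\bar v_i(x))$ in the oracle. Let the radial slope of $p$ rise linearly from $0$ at radius $R-\zeta$ to $\sqrt d$ at radius $R$. These are differentiable instances of Problem 1.

As $\zeta\to0$, the functions converge uniformly to $f$. At each fixed $x$, we have $\bar v(x)\to v_{j(x)}$, and the penalty gradient eventually equals $\nabla p(x)$. For each choice of classical randomness, a $T$-query algorithm can reach only finitely many points. Its output law therefore converges in total variation. So if it succeeds with probability $0.6$ on the differentiable instances, it finds a $1.01\epsilon$-optimal point on $\mathcal F$ with that probability. This still implies (8).

## 4 Lower bound for black-box variance reduction

**Theorem 5 (Formal version of Theorem 2).** *Let $d,K\ge d_0$ and $k\ge1$. For every $k$-center black-box algorithm that solves Problem 1, there are an instance and a valid subroutine for which the expected total price is at least*
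$$c\,\frac{\min\{dK,K^2\}}{\sqrt k\,\ln^2K}.$$

We use (2) with independent offsets $b_j$ that are uniform in $[0,R]$. The offsets make it unlikely that many unknown pieces are active near one center. Let
$$G=a\sqrt d\le\frac{3\epsilon\sqrt m}{R},\qquad\kappa=\min\Big\{\frac{L^2}{G^2},\ \frac{L\sqrt d}{G\sqrt k}\Big\}.$$
Our subroutine samples triples $(z,y,\xi)$ and reads the exact slopes $v_{j(y)}$. A *batch* is the set of samples in one call that share a center.

**Lemma 4.** *There is a valid subroutine that answers a call of price $P$ with at most $2P^2$ samples and an expected number of batches at most $2P/\kappa$.*

*Proof.* The contribution of $p$ to the mean is known, so it suffices to estimate $\mathbb E[\xi av_{j(y)}]$. This is the mean of a vector of norm $G\le L$. Let $t=G/\hat\sigma$.

If $t\ge1$, average $\lceil t^2\rceil$ independent samples. If $t<1$, then with probability $t^2$ draw one sample and divide it by $t^2$, and otherwise use $0$. In both cases the estimate is unbiased, with mean squared error at most $G^2/t^2=\hat\sigma^2$.

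We have $P\ge\max\{1,t\}$, which gives the bound on samples. The expected number of batches is at most
$$2\min\{k,t^2\}\le2\min\{t^2,t\sqrt k\}\le2P/\kappa .\qquad∎$$

*Proof of Theorem 5.* As before, we may assume that the total price never exceeds some $T\le K^2$ and that the success probability is at least $0.6$. The subroutine of Lemma 4 then draws at most $2K^4$ samples. Set
$$\gamma=\frac{C\ell\epsilon}{L},\qquad B=\Big\lfloor\frac{m}{100(1+m\gamma/R)}\Big\rfloor .$$
Since $\gamma/R=C\ell/K$ and $m\le K$, for large $d_0$ we have $B\ge1$ and $B\ge cm/\ell$. Suppose for contradiction that $T\le\kappa B/200$.

**An ideal run.** Maintain a set of *exposed* pieces, initially empty. For a batch with center $z$, find the unexposed piece with the largest value $\langle v_j,z\rangle+b_j$, if one exists, and call it the *leader*. Expose the leader and every unexposed piece whose value at $z$ is within $\gamma$ of it. Answer the batch using the maximum over exposed pieces only.

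Abort with output $0$ before a $(B+1)$st batch. By Lemma 4 and Markov's inequality, this happens with probability at most $1/100$.

Let *run $j$* be the ideal run with piece $j$ deleted and all other randomness unchanged. It is independent of $(w_j,b_j)$. It agrees with the ideal run until $j$ is exposed, including on the center and samples of the batch that exposes $j$.

**Some piece stays unexposed.** At most $B$ pieces are leaders. If $j$ is exposed without being a leader, its value lies in one of at most $B$ intervals of length $\gamma$. These intervals and their centers $z$ are determined by run $j$. Since $b_j$ is uniform, this has probability at most $B\gamma/R$.

The expected number of exposed pieces is thus at most $B(1+m\gamma/R)\le m/100$. With probability at least $0.99$, some piece is never exposed.

**The answers are correct.** By Definition 2, a sample satisfies $\|y-z\|\le(\epsilon/L)\sqrt{7\ell}$ except with probability $2K^{-7}$. For a sample in run $j$, Hoeffding's inequality gives
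$$|\langle v_j,y-z\rangle|\le(\sqrt r+\sqrt{14\ell})\,\|y-z\|$$
except with probability $2K^{-7}$. A union bound over the $m\le K$ runs shows that, except with probability $8K^{-2}$, every sample of every run $j$ has $|\langle v_j,y-z\rangle|\le\gamma/2$.

On this event, a piece that remains unexposed after a batch lies strictly below the leader at every sample of that batch. Hence the ideal run agrees with the true run unless it aborts.

**The output is not optimal.** Let $x_j$ be the output of run $j$, projected onto the ball of radius $R$. By Hoeffding's inequality, except with probability $m/d^2$, every $j$ satisfies
$$\langle v_j,x_j\rangle\ge-R(\sqrt r+2\sqrt{\ln d})\ge-4R\sqrt{\ln d}.$$
If $j$ is never exposed, the ideal output $\hat x$ is the output of run $j$. By (1), $aR\le\epsilon/(350\sqrt{\ln d})$, so
$$f(\hat x)\ge a\langle v_j,x_j\rangle\ge-\epsilon/80 .$$
For typical $V$, Lemma 1 gives $f^*\le-1.96\epsilon$. The success probability is therefore at most $0.02+8K^{-2}+2/d<0.6$, a contradiction.

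We conclude that $T>\kappa B/200$. Using $\sqrt{md}\le K$,
$$T\ge\frac{c\,m\kappa}{\ell}\ge\frac c\ell\min\Big\{K^2,\ K\sqrt{\frac{md}{k}}\Big\}\ge\frac{c\,dK}{\sqrt k\,\ell^2}.\qquad∎$$

## 5 A speedup from superposition over query points

**Theorem 6 (Formal version of the upper bound in Theorem 3).** *Let $d_0\le d\le K$. There is a quantum algorithm that solves Problem 1 on every instance in $\mathcal F$ with $\widetilde O(\sqrt d\,K)$ queries, all supported on a fixed set of $m\le d$ points.*

We use the following estimator. It is the cited theorem applied to a linear function.

**Lemma 5 ([MOSZ25, Theorem 6]).** *Suppose we are given a unitary that prepares a superposition, possibly with garbage, over the values of a random vector $X$ with $\mathbb E\|X-\mathbb EX\|^2\le L^2$, together with its inverse. For $0<\eta\le L$ and $0<\alpha<1/2$, an algorithm using $\widetilde O\big((L/\eta)\log^7(1/\alpha)\big)$ queries returns $\hat\mu$ such that, for each fixed unit vector $u$,*
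$$\Pr\big[|\langle u,\hat\mu-\mathbb EX\rangle|\ge\eta\big]\le\alpha .$$

*Proof of Theorem 6.* Let $x_j=\frac{R}{2\sqrt r}(h_j,0)$. At $x_j$, piece $j$ is the unique maximizer and the penalty gradient is zero. Querying the QSGO on the uniform superposition of $x_1,\dots,x_m$ therefore prepares a random vector $X$ with $\|X\|\le L$ and $\mathbb EX=as/m$.

Apply Lemma 5 with $\eta=\epsilon/(50R\sqrt d)$ and $\alpha=1/(6d)$. With probability at least $2/3$, its error bound holds for all $d$ coordinate vectors and all $m$ vectors $v_j/\sqrt d$. Put $\hat s=(m/a)\hat\mu$. Since $(m/a)\eta\sqrt d=\sqrt{mn}/100$, we obtain
$$\|\hat s-s\|\le\frac{\sqrt{mn}}{100},\qquad|\langle v_j,\hat s-s\rangle|\le\frac{\sqrt{mn}}{100}\le\frac n{100}.$$
Hence $\langle v_j,\hat s\rangle\ge0.98n$ for all $j$, and $\|\hat s\|\le1.02\sqrt{mn}$. By Lemma 1, the point $\hat x=-R\hat s/\|\hat s\|$ satisfies
$$f(\hat x)\le-2\epsilon\cdot\frac{0.98}{1.02}\le f^*+\epsilon .$$
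The number of queries is $\widetilde O(L/\eta)=\widetilde O(\sqrt d\,K)$. ∎

## 6 Conclusion

Among algorithms that keep only classical information between query points, the complexity of quantum stochastic convex optimization is $\widetilde\Theta(\min\{dLR/\epsilon,(LR/\epsilon)^2\})$. Applying variance reduction as a black box to locally smoothed gradients cannot improve this rate. Any polynomial improvement must process several query points coherently, and on our instances doing so saves a factor of $\widetilde\Omega(\sqrt d)$ when $d\le LR/\epsilon$.

Two questions remain about these restrictions. Does the bound of Theorem 5 hold for arbitrary quantum computations on $k$ points at a time? What is the pointwise complexity when the gradient has a moderate Lipschitz constant? Our simulation settles neither, since in both cases one visit can depend on several slopes.
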